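# Secrecy Capacity at All Powers of the Gaussian Multiaccess Channel with a Decodable Conferencing Helper and a Weaker Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends a confidential message over a real Gaussian multiaccess channel. It is assisted by a helper, which it reaches through a link of capacity $C_{12}$. We assume that the source is received no more strongly at the eavesdropper than at the destination. We prove that the secrecy capacity is at most $C_{12}$ plus the concave envelope of the Gaussian jamming rate. The bound is the capacity, at all powers, whenever the helper's link to the destination is strong enough for an explicit decoding condition to hold. The optimal scheme uses at most two power settings, and at low source power the helper is silent part of the time. The converse rests on a new sharp entropy inequality for independent random vectors. For the degraded channel with source signal-to-noise ratio at least 0 dB, we also determine the secrecy capacity for every $C_{12}$.

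**Index Terms.** Multiaccess channel, wiretap channel, conferencing, cooperative jamming, entropy inequalities.

## I. Introduction

The secrecy capacity of a channel with one transmitter and one eavesdropper is known from the work of Wyner [2], Csiszár and Körner [3], and Leung-Yan-Cheong and Hellman [4]. A second transmitter can increase it by sending noise [5], or by sending a dummy codeword that only the destination can remove [6], [7].

It is much harder to prove that a given way of jamming is optimal. The helper may choose any distribution on long blocks, and structured signals can outperform Gaussian ones [8], [9]. Sharp results therefore mostly concern degrees of freedom or constant gaps [9]–[11]. At finite power, Tang *et al.* [7, Lemma 4], building on [12], give a bound that exceeds the Gaussian jamming rate by up to half a bit when the eavesdropper is the weaker receiver.

Awan, Zaidi and Vandendorpe [1] added a conference link, in the sense of Willems [13], from the source to the helper. They asked how the helper should divide its effort between relaying and jamming. Their general Gaussian upper bound does not depend on $C_{12}$. For $C_{12}=0$ they state that the constant-power Gaussian jamming rate is an upper bound [1, Cor. 3], by an argument that treats the helper's signal as Gaussian noise. Further achievable rates with conferencing appear in [14], and the related degraded diamond channel is studied in [15].

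In this paper we determine the correct form of that statement when the eavesdropper is no stronger than the destination. This requires maximizing
$$h(A_1+G_1)+h(A_2+G)-h(A_1+A_2+G)$$
over independent vectors $A_1,A_2$, where $G_1$ and $G$ are Gaussian noises. The entropy power inequality (EPI) is not tight here, because the first two terms together contain more noise than the third. The subadditivity method of [16] meets a different obstacle: conditioning on past values of the sum makes $A_1$ and $A_2$ dependent. Moreover, white Gaussian vectors are not always maximizers, as also happens in the related problems of [17].

***Contributions.*** All results assume that the source's signal-to-noise ratio (SNR) at the eavesdropper is at most its SNR at the destination.

1. We show that time-shared Gaussian inputs give the sharp dimension-free bound in the problem above, at all powers (Theorem 1).
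2. We deduce an upper bound for every $C_{12}$ (Theorem 2). It equals the secrecy capacity when the destination can decode the helper (Theorem 3). It also shows exactly when the bound of [1, Cor. 3] is valid.
3. For the degraded channel we find the secrecy capacity for all $C_{12}$ above an explicit threshold. If the source SNR is at least 0 dB, we find it for all $C_{12}$ (Theorem 4).

Section II gives the model, Section III the bounds and Section IV the capacity results. Section V contains examples and Section VI concludes.

***Notations.*** We write $\mathcal C(x)=\frac12\log_2(1+x)$ and $x^+=\max\{x,0\}$. For random vectors in $\mathbb R^n$, we write $\langle A,B\rangle=\frac1n\mathbb E[A^{\mathsf T}B]$ and $\|A\|^2=\langle A,A\rangle$. Information is measured in bits, except in Appendices A and B, where it is in nats.

## II. Channel Model and Definitions

The destination and the eavesdropper observe
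$$Y=h_{1d}X_1+h_{2d}X_2+N_d,\qquad Z=h_{1e}X_1+h_{2e}X_2+N_e .$$
The noises are white, real and Gaussian, with variances $\sigma_1^2$ and $\sigma_2^2$. The inputs satisfy $\|X_i^n\|^2\le P_i$. Put
$$S_i=h_{id}^2P_i/\sigma_1^2,\qquad E_i=h_{ie}^2P_i/\sigma_2^2,\qquad s=E_1/S_1 .$$
Throughout, $S_1,E_1,E_2>0$ and $s\le1$.

**Definition 1.** Encoder 1 maps a uniform message $W\in\{1,\dots,2^{nR}\}$ and its private randomness to $X_1^n$ and a conference index $M\in\{1,\dots,2^{nC_{12}}\}$. Encoder 2 maps $M$ and its own independent randomness to $X_2^n$. The destination estimates $W$ from $Y^n$.

The index $M$ may thus carry randomization, as it does in the coding scheme of [1] and in [14]. Our converses also cover the narrower model in which $M$ is a function of $W$.

**Definition 2.** A rate $R$ is achievable if, along a sequence of codes, the error probability and $\frac1nI(W;Z^n)$ tend to zero. The secrecy capacity $C_s$ is the supremum of the achievable rates.

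Suppose the two signals are Gaussian, have SNRs $p$ and $q$ at the eavesdropper, and the helper's signal is removed at the destination. The resulting secrecy rate is
$$f(p,q)=\mathcal C\Big(\frac ps\Big)-\mathcal C\Big(\frac p{1+q}\Big).$$
Its concave envelope is
$$\bar f(e_1,e_2)=\max\big\{\mathbb E f(\mathsf p,\mathsf q):\ \mathsf p,\mathsf q\ge0,\ \mathbb E\mathsf p\le e_1,\ \mathbb E\mathsf q\le e_2\big\},\tag{1}$$
where the maximum is over random pairs $(\mathsf p,\mathsf q)$.

**Lemma 1.** Let $e_1,e_2>0$. The optimal law in (1) is unique. With some probability $\tau\in(0,1]$ it takes a value $(p,q)$ with $p,q>0$. Otherwise it takes a value $(p_0,0)$ with $0\le p_0<p$. Moreover,
$$\frac{e_1}{e_1+s}\ge s\ \Rightarrow\ \tau=1,\qquad\quad 2e_1(1+e_2-s)\le s^2\ \Rightarrow\ \tau<1 .$$

*Proof.* See Appendix A. ∎

## III. Bounds on the Secrecy Capacity

### A. An Extremal Inequality

Let $G_1\sim\mathcal N(0,sI_n)$ and $G\sim\mathcal N(0,I_n)$, with $G-G_1$ independent of $G_1$. For $A_1,A_2$ independent of these noises, put
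$$U_1=A_1+G_1,\qquad U_2=A_2+G,\qquad U_0=A_1+A_2+G .$$

**Theorem 1.** Let $0<s\le1$ and $n\ge1$. If $A_1,A_2$ are independent random vectors in $\mathbb R^n$ with $\|A_i\|^2\le e_i$, then
$$I(A_1;U_1)-I(A_1;U_0)\le n\,\bar f(e_1,e_2).\tag{2}$$

*Outline of Proof.* We suppose that (2) fails and maximize the violation over both distributions and also over $s$. At the maximizer, the two powers and one Fisher information are tied to those of the time-shared Gaussian pair. We then construct two nonnegative quadratic forms in the score functions, which vanish at both power settings of that pair. A positive combination of them is shown to be nonpositive. Hence both vanish, and this forces $A_1$ to be Gaussian. The full proof is in Appendix B. ∎

**Remark 1.** Independent Gaussian coordinates, with variances allocated as in Lemma 1, attain (2) asymptotically. For $s=1$ the left side equals $I(A_1;A_2\mid A_1+A_2+G)$. Theorem 1 then gives the largest dependence that observing a Gaussian multiaccess output can create between independent inputs.

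### B. Upper Bound

**Theorem 2.** If $s\le1$, then for every $h_{2d}$ and every $C_{12}$,
$$C_s\le C_{12}+\bar f(E_1,E_2).$$

*Proof.* Secrecy and Fano's inequality give, with $\epsilon_n\to0$,
$$n(R-\epsilon_n)\le H(W|Z^n)-H(W|Y^n,M)\le H(M|Z^n)+I(W;Y^n|M)-I(W;Z^n|M).$$
Put $A_i=h_{ie}X_i^n/\sigma_2$ and identify $Z^n/\sigma_2$ with $U_0$. Given $M$, the input $X_2^n$ is independent of $(W,X_1^n)$. Therefore
$$I(W;Y^n|M)\le I(W;Y^n|M,X_2^n)=I(W;U_1|M).$$
Given $M$, we also have the Markov chain $W\to A_1\to U_1\to U_0$. It follows that
$$n(R-\epsilon_n)\le H(M|Z^n)+I(A_1;U_1|M)-I(A_1;U_0|M).\tag{3}$$
The first term is at most $nC_{12}$. Apply Theorem 1 for each value of $M$, and use that $\bar f$ is concave and nondecreasing. ∎

### C. Lower Bound

The next rate comes from the scheme of [1], which combines [13] with the noise forwarding of [6]. We include a proof to make the rate constraints explicit.

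**Proposition 1.** Let $X_1\to T\to X_2$ be centered, jointly Gaussian and within the power constraints. Then
$$\begin{aligned}C_s\ge\min\big\{&I(X_1,X_2;Y),\ \ C_{12}+I(X_1,X_2;Y|T),\\ &C_{12}+I(X_1;Y|X_2,T)+I(X_2;Z|X_1,T)\big\}-I(X_1,X_2;Z).\end{aligned}$$

*Proof.* Draw a superposition codebook $t^n(m_0)$, $x_1^n(m_0,m_1)$, $x_2^n(m_0,m_2)$. The index $m_0$ is conferenced, and Encoder 2 chooses $m_2$ at random. Impose
$$R_0\le C_{12},\qquad R_1\le I(X_1;Y|X_2,T),\qquad R_2\le\min\{I(X_2;Y|X_1,T),\,I(X_2;Z|X_1,T)\},$$
$$R_1+R_2\le I(X_1,X_2;Y|T),\qquad R_0+R_1+R_2\le I(X_1,X_2;Y).$$
The largest value of $R_0+R_1+R_2$ is the minimum in the statement.

Reduce the positive rates and the powers slightly. The usual random coding argument gives a codebook whose empirical second moments are close to the nominal ones, for which the destination decodes all three indices, and for which $m_2$ is decodable from $(Z^n,m_0,m_1)$. With uniform indices and $V=(m_0,m_1)$,
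$$I(V;Y^n)\ge n(R_0+R_1)-o(n),\qquad I(V;Z^n)\le nI(X_1,X_2;Z)-nR_2+o(n).$$
Now apply the wiretap coding theorem [3] to repeated uses of the channel $V\to(Y^n,Z^n)$. ∎

## IV. Capacity Results

### A. Decodable Helper

Let $\tau,p,q$ be given by Lemma 1 at $(e_1,e_2)=(E_1,E_2)$, and define
$$C^\dagger=\tau\Big[\mathcal C\Big(\frac{qS_2/E_2}{1+p/s}\Big)-\mathcal C(q)\Big].$$
This is the rate left on the helper's link to the destination after the dummy codeword has been carried. It tends to infinity with $|h_{2d}|$.

**Theorem 3.** If $s\le1$ and $0\le C_{12}\le C^\dagger$, then
$$C_s=C_{12}+\bar f(E_1,E_2).$$
The same formula holds if $s\le1$, $h_{2d}=0$ and $C_{12}=0$.

*Proof.* The converse is Theorem 2. For a fraction $\tau$ of the time, use Proposition 1 with constant $T$, the setting $(p,q)$ and conference rate $C_{12}/\tau$. Since $C_{12}\le C^\dagger$, the third term is the smallest, and the rate is $C_{12}/\tau+f(p,q)$. In the remaining time the helper is silent, and a wiretap code achieves $f(p_0,0)$. If $h_{2d}=0$ and $C_{12}=0$, the helper simply sends Gaussian noise in the first phase. ∎

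**Remark 2.** In this range, each conference bit adds exactly one secret bit, and coherent transmission is unnecessary.

**Remark 3.** For $s\le 1$, and in our normalization, the bound of [1, Cor. 3] reads $C_s\le f(E_1,E_2)$ at $C_{12}=0$. Theorem 2 proves it when $\tau=1$. When $\tau<1$, Theorem 3 shows that it fails for $h_{2d}=0$ and for all large $|h_{2d}|$. By Lemma 1, this happens at low source power for every $s\le1$.

### B. Degraded Channel

Suppose that $(h_{1e},h_{2e})/\sigma_2=\sqrt s\,(h_{1d},h_{2d})/\sigma_1$ with $s<1$. For $u\in[0,S_1]\times[0,S_2]$, put
$$\Sigma(u)=S_1+S_2+2\sqrt{(S_1-u_1)(S_2-u_2)},$$
$$B(u)=C_{12}+\min\{\mathcal C(u_1+u_2),\ \mathcal C(u_1)+\mathcal C(su_2)\}.$$
Here $u_i$ is the part of the SNR of Encoder $i$ that is not sent coherently. Let
$$C_0=\mathcal C\Big(\frac{S_2}{1+S_1}\Big)-\mathcal C(sS_2).$$

**Theorem 4.** Consider the degraded channel.

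1. If $C_{12}\ge C_0$, then $C_s=\mathcal C(\Sigma^*)-\mathcal C(s\Sigma^*)$, where
$$\Sigma^*=\max\{\Sigma(u):\mathcal C(\Sigma(u))\le B(u)\}.$$
2. If $C_{12}<C_0$ and $S_1\ge1$, then $C_s=C_{12}+f(E_1,E_2)$.

*Proof.* See Appendix C. ∎

**Remark 4.** For $S_1<1$, Theorems 3 and 4 together cover every $C_{12}$ outside the interval $(C^\dagger,C_0)$. This interval is empty when $\tau=1$.

## V. Numerical Results

The first geometry in [1] places the source at $0$, the destination at $1$ and the eavesdropper at $1.5$. It has $S_1=1$ and $s=4/9$, so $\tau=1$ wherever the helper is. At $C_{12}=0$, Theorem 3 applies to helper positions between $-0.2$ and $1.2$. With the helper at $0.9$, it gives $C_s\approx C_{12}+0.420$ for $C_{12}\le1.87$.

Next let $s=1$ and $E_1=E_2=E$. For $E$ below about $1.53$, both encoders transmit in bursts at SNR about $1.53$, and $\bar f\approx0.215E$. The constant-power rate is of order $E^2$. Thus the bound of [1, Cor. 3] can be exceeded by an arbitrarily large factor.

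For $s<1$ the source may remain active between bursts. With $s=1/2$, for example, the settings $(p,q)\approx(0.210,0.5)$ and $(p_0,0)\approx(0.068,0)$ are optimal along the segment that joins them.

Finally, take the degraded channel with $S_1=S_2=3$ and $s=0.1$. The capacity starts at $0.850$ and grows with slope one up to $C_{12}\approx0.214$. It reaches its full-cooperation value $1.281$ at $C_{12}\approx1.850$.

## VI. Conclusion

When the eavesdropper hears the source no better than the destination does, and the destination can remove the helper's signal, time-shared Gaussian codebooks are optimal at all powers. Three cases are not settled here: a stronger eavesdropper ($s>1$), nondegraded channels outside the range of Theorem 3, and the interval in Remark 4.

## Appendix A: Proof of Lemma 1

Let $\phi=(2\ln2)f$ and $\bar\phi=(2\ln2)\bar f$. For multipliers $\mu_1,\mu_2$, put
$$\phi(p,q)=\ln\frac{(p+s)(1+q)}{s(1+p+q)},\qquad \ell(p,q)=\phi(p,q)-\mu_1p-\mu_2q .$$
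Given two points $(p,q)$ and $(p_0,0)$, define
$$(N_0,N_1,N_2)=(1+p+q,\ p+s,\ 1+q),\qquad (N_0',N_1',N_2')=(1+p_0,\ p_0+s,\ 1),$$
$$\Delta_i=\frac1{N_i'}-\frac1{N_i},\qquad\gamma_i=\frac{\Delta_0}{\Delta_i},\qquad g_i=(\gamma_i-1)^2,\qquad d=\frac p{N_1}.$$

**Lemma 2.** Let $\mu_1,\mu_2>0$, and suppose that $\ell$ attains its maximum over $[0,\infty)^2$ at a point $(p,q)$ with $p,q>0$.

(a) We have $2p(1+q-s)>s^2$. There is at most one other maximizer. It has the form $(p_0,0)$, with $p_0=0$ if $s=1$.

(b) If this other maximizer exists, then all $\Delta_i>0$, $\gamma_2>1$ and $d<s$. Also, $\gamma_1=1$ if $p_0>0$. Finally,
$$s+(1-s)g_2<2\gamma_1d .\tag{4}$$

*Proof of (a).* Use $-\ln N=\max_{t>0}(\ln t-tN+1)$ for $N=1+p+q$, and maximize over the two powers first. This gives $\max\ell=\max_t\Psi(t)$, where
$$\Psi'(t)=\frac1t-1-\Big(\frac1{t+\mu_1}-s\Big)^+-\Big(\frac1{t+\mu_2}-1\Big)^+ .$$
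The two positive parts are the optimal powers at $t$. Each maximizer of $\ell$ corresponds in this way to a maximizer of $\Psi$. The point $(p,q)$ corresponds to $t=1/N_0$.

Let $t_*=\min\{1/s-\mu_1,\,1-\mu_2\}$. On $(0,t_*]$, the derivative $\Psi'$ has the sign of the cubic
$$st(t+\mu_1)(t+\mu_2)-t^2+\mu_1\mu_2 .$$
This cubic has a negative root, and hence at most two positive roots counted with multiplicity. By Rolle's theorem, $1/N_0$ is the only maximizer in $(0,t_*]$. The cubic changes sign there, so the root is simple. Thus
$$\Psi''(1/N_0)=N_1^2+N_2^2-N_0^2<0,$$
which is the stated inequality.

A point $(0,q')$ with $q'>0$ is worse than the origin. The function $\ell(\cdot,0)$ is strictly concave if $s<1$, and strictly decreasing if $s=1$. This proves (a).

*Proof of (b).* Let $t'=1/N_0'$. If $p_0=0$, then $t'=1$. If $p_0>0$, then $t_*<t'<1/s-\mu_1$. In both cases $t'+\mu_2>1$. Since $\mu_i=1/N_i-1/N_0$, this gives $\Delta_0>\Delta_2>0$. Likewise $t'+\mu_1\ge1/N_1'$, with equality if $p_0>0$. So $\Delta_1=\Delta_0$ if $p_0>0$, and $\Delta_1=d/s\le\Delta_0$ if $p_0=0$.

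Write $t=1/N_0+x$ and $y=\Delta_2=q/N_2$. On $[0,\Delta_0]$, the optimal powers are
$$p(x)=\frac{(p-sN_1x)^+}{1+N_1x},\qquad q(x)=(\nu(x)-1)^+,\qquad\text{where }\nu(x)=\frac{N_2}{1+N_2x}.$$
Note that $\nu(y)=1$. The function $\Psi'$ vanishes at $x=\Delta_0$, and its integral over $[0,\Delta_0]$ is zero.

We first remove the positive part from $p(x)$. If $p_0>0$, let $\tilde s=s<1$. If $p_0=0$, define $\tilde s>0$ by $\tilde s(p+\tilde s)\Delta_0=p$. Then $\tilde s\le s$ because $\Delta_0\ge d/s$, and $\tilde s<1$ because $\Delta_0>p/(1+p)$. In both cases $\tilde d=p/(p+\tilde s)$ satisfies $\tilde d/\tilde s=\gamma_1d/s$. Dividing by $\tilde s$, we see that it suffices to prove
$$\tilde d<\tilde s,\qquad \tilde s+(1-\tilde s)g_2<2\tilde d .\tag{5}$$

Replacing $(s,N_1)$ by $(\tilde s,p+\tilde s)$ does not decrease $p(x)$, preserves its values at $0$ and $\Delta_0$, and makes the positive part unnecessary. We make this replacement and drop the tildes. Put $t_1(x)=1/N_1+x$ and
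$$F(x)=\frac1t-1-p(x)=\frac1t-\frac1{t_1}-(1-s).$$
We now have
$$d\ge s\Delta_0,\qquad F(\Delta_0)=0,\qquad\int_0^{\Delta_0}\big(F(x)-q(x)\big)\,dx\le0 .\tag{6}$$
The difference $t_1-t$ is a positive constant. Hence, on $[0,\Delta_0]$,
$$F=(1-s)\Big[\frac{t(\Delta_0)\,t_1(\Delta_0)}{t\,t_1}-1\Big]\ge(1-s)\Big[\frac{t_1(\Delta_0)^2}{t_1^2}-1\Big].$$
Let $\omega(x)=N_1x/(1+N_1x)$ and $\Omega(x)=\int_0^x\omega$. Since $\omega$ is increasing, integration gives
$$\int_y^{\Delta_0}F\ge(1-s)\frac{(\Delta_0-y)^2}{t_1(y)}=(1-s)g_2\,y\,\omega(y)\ge(1-s)g_2\,\Omega(y).\tag{7}$$
On $[0,y]$, direct substitution gives
$$F(x)-q(x)=\omega(x)\,[s-d\Lambda(x)],\qquad\Lambda(x)=\nu(x)\Big[1+\frac{1-s/N_2}{1+N_0x}\Big].\tag{8}$$
Since $F(y)>0$ and $\Lambda(y)>1$, we obtain $d<s$. Equivalently, $(1-s)p<s^2$. It remains to prove the second inequality in (5).

*Case $q\ge1$.* Here $y\ge1/2$, so (6) gives $2d\ge s\gamma_2$. Also, $\Delta_0\le1-1/N_0$ gives $\gamma_2-1\le p/(qN_0)<p$. Hence $(1-s)g_2<s(\gamma_2-1)$, and (5) follows.

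*Case $q<1$.* For $0<x\le y$, put $z=N_1x$ and $r=N_2x<1$. The inequality $\ln(1+z)\ge2z/(2+z)$ gives $\Omega\le xz/(2+z)$. Also $1+N_0x\le2+z$. Therefore
$$\frac{2\Omega\nu}{\omega}\le\frac r{1+r}\Big(1+\frac z{2+z}\Big)<\frac r{1+r}+\frac{z+s/N_2}{(1+r)(1+N_0x)}=1-\frac{1-s/N_2}{1+N_0x}.$$
Because $\nu'=-\nu^2$, this says that $\omega\Lambda<(2\Omega\nu)'$. Thus $\int_0^y\omega\Lambda<2\Omega(y)$. Together with (6)–(8), this yields
$$0>\Omega(y)\,[\,s-2d+(1-s)g_2\,],$$
which proves (5). ∎

*Proof of Lemma 1.* The feasible laws in (1) are tight, and $0\le\phi\le\ln(1+\mathsf p/s)$ is uniformly integrable over them. So the maximum is attained.

Let $\mu\ge0$ be a supergradient of $\bar\phi$ at $(e_1,e_2)$. Then
$$\max\ell=\bar\phi(e_1,e_2)-\mu_1e_1-\mu_2e_2,\tag{9}$$
and every optimal law is supported on maximizers of $\ell$. A law supported on the axes gives at most $\phi(e_1,0)<\phi(e_1,e_2)$. Hence an optimal law charges a point with $p,q>0$, and there $\mu=\nabla\phi>0$. Both mean constraints are therefore active, and Lemma 2 gives the form and uniqueness of the law.

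If $\tau<1$, then $p_0<p$, so $e_1/(e_1+s)<d<s$. If $\tau=1$, Lemma 2(a) applies to $(p,q)=(e_1,e_2)$. These two facts give the stated implications. ∎

## Appendix B: Proof of Theorem 1

We use the score projection identities of Blachman [18], and a variance decomposition of the kind used in [19]. Fix $n$, and define
$$\Phi=\frac2n\big[h(U_1)+h(U_2)-h(U_0)\big]-\ln(2\pi es),\qquad \Gamma=\Phi-\bar\phi(e_1,e_2),$$
where now $e_i=\|A_i\|^2$. We must show that $\Gamma\le0$. Suppose that its supremum over $s\in(0,1]$ and independent $A_1,A_2$ is positive.

***a) The supremum is attained.*** For every $T\ge1$,
$$\Gamma\le\Phi-\phi(e_1,e_2)\le\min\Big\{\ln\Big(1+\frac{e_1}{1+e_2}\Big),\ \ln\Big(1+\frac{e_2}{1+e_1}\Big),\ \ln\Big(1+\frac sT\Big)+\ln\frac{e_2+T}{e_2+1}\Big\}.\tag{10}$$
The first bound follows from $I(A_1;U_0)\ge0$. The second follows from $h(U_0)\ge h(A_1+G)$, the EPI for $U_1+(G-G_1)$, and maximum entropy.

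For the third, data processing gives
$$I(A_1;U_0)\ge h(A_1+A_2+\sqrt{T+s}\,G)-\tfrac n2\ln(1+s/T)-h(A_2+\sqrt T\,G).$$
Let $a\le e_1+s$ and $b\le e_2+T$ be the entropy powers of $U_1$ and $A_2+\sqrt T\,G$. The EPI yields
$$\Phi\le\ln\frac{ab}{s(a+b)}+\ln\Big(1+\frac sT\Big).$$
The right side increases in $a$ and $b$, which gives the third bound.

Consider a maximizing sequence. Taking $T=1$ keeps $s$ away from zero. Taking $T=\sqrt{1+e_2}$ keeps $e_2$ bounded, and the second bound then keeps $e_1$ bounded. Pass to a subsequence along which $s$ converges and both laws converge weakly.

The entropy of a vector plus independent Gaussian noise is continuous under weak convergence with bounded second moments [16]. Second moments are lower semicontinuous, and $\bar\phi$ is lower semicontinuous and nondecreasing in the powers. So the limit is a maximizer. We may center $A_1$ and $A_2$. By (10), $e_1,e_2>0$.

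***b) Optimality in the parameters.*** Choose $\mu$ as in (9). For $\theta=(s,\mu_1,\mu_2)$, put
$$L=\Phi-\mu_1e_1-\mu_2e_2,\qquad v(\theta)=\max\ell .$$
For all parameters and all laws, $L-v\le\Gamma$, with equality at our choice. Thus $(\theta,A_1,A_2)$ maximizes $L-v$, and the maximum is positive.

Let $(p,q)$ be the interior maximizer of $\ell$, and let $(p_0,0)$ be the other one if it exists. If $s=1$, put $p_0=0$ in any case. We call the white Gaussian pairs $(A_1,A_2)$ with variances $(p,q)$ and $(p_0,0)$ the *reference pairs*.

Let $\pi_i$ be the density of $U_i$, let $\psi_i=-\nabla\ln\pi_i(U_i)$, and let $j_i=\|\psi_i\|^2$. By de Bruijn's identity,
$$\nabla_\theta L=(j_1-1/s,\,-e_1,\,-e_2).$$
By Danskin's theorem, a directional derivative of $v$ is the largest of the corresponding derivatives of $\ell$ at its maximizers. No admissible direction increases $L-v$. A separation argument therefore gives $w\in[0,1]$ and $\eta\ge0$ with
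$$(j_1,e_1,e_2)=w\Big(\frac1{N_1},p,q\Big)+(1-w)\Big(\frac1{N_1'},p_0,0\Big)+(\eta,0,0).\tag{11}$$
Here $\eta=0$ if $s<1$, and $w=1$ if $\ell$ has only one maximizer.

If $s<1$ and $\ell$ has only one maximizer, then $j_1=1/(e_1+s)$. This is equality in the Cramér–Rao inequality, so $A_1$ is Gaussian, and we pass directly to step g). In all other cases both reference pairs are defined.

***c) Optimality in the laws.*** Let $U$ be a square-integrable vector plus independent Gaussian noise, and let $\pi$ be its density. Let $D$ be square integrable, with the vector and $D$ jointly independent of the noise. Then
$$\frac d{d\delta}h(U+\delta D)\Big|_{\delta=0}=-\mathbb E[D^{\mathsf T}\nabla\ln\pi(U)].$$
Indeed, the entropy increment is $\mathbb E[\ln\pi(U)-\ln\pi(U+\delta D)]$ minus a relative entropy, which is $O(\delta^2)$ by data processing. The score grows at most linearly [20, Prop. 2], so dominated convergence applies.

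Perturbing $A_i$ by an arbitrary square-integrable function of itself now gives
$$\mathbb E[\psi_i-\psi_0\mid A_i]=\mu_iA_i,\qquad i=1,2.\tag{12}$$
Adding a small independent Gaussian vector to $A_1$ gives
$$j_1-j_0\le\mu_1 .\tag{13}$$
Both reference pairs also satisfy (12).

Put $s_1=s$, $s_2=1$ and $G_2=G$. For $i=1,2$, we have
$$\psi_i=\mathbb E[G_i|U_i]/s_i,\qquad \psi_0=\mathbb E[G_i|U_0]/s_i=\mathbb E[\psi_i|U_0].$$
Also $\langle\psi_i,U_i\rangle=1$ and $\mathbb E\psi_i=0$ for $i=0,1,2$. With (12), these identities give, for $i=1,2$,
$$\langle\psi_0,\psi_i\rangle=j_0,\quad\ \langle\psi_i,U_0\rangle=1,\quad\ \langle\psi_0,G_i\rangle=s_ij_0,\quad\ \langle\psi_0,A_i\rangle=1-s_ij_i-\mu_ie_i .\tag{14}$$
Expanding $\langle\psi_0,U_0\rangle=1$ then yields
$$j_2-j_0=1-sj_1-\mu_1e_1-\mu_2e_2 .\tag{15}$$

***d) Two quadratic forms.*** Let $\rho_i=\psi_i-U_i/N_i$ for $i=0,1,2$. Since $\mu_i=1/N_i-1/N_0$ and the inputs are centered, (12) says that
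$$\xi_i:=\mathbb E[\rho_i|A_i]=\mathbb E[\rho_0|A_i],\qquad i=1,2 .$$
Put $\tilde\rho_i=\rho_i-\xi_i$ for $i=1,2$, and $\tilde\rho_0=\rho_0-\xi_1-\xi_2$. Independence of $A_1$ and $A_2$, together with (14), gives
$$\begin{aligned}
\|\tilde\rho_0\|^2&=j_0-\frac2{N_0}+\frac{1+e_1+e_2}{N_0^2}-\|\xi_1\|^2-\|\xi_2\|^2,\\
\|\tilde\rho_i\|^2&=j_i-\frac2{N_i}+\frac{e_i+s_i}{N_i^2}-\|\xi_i\|^2,\\
\langle\tilde\rho_0,\tilde\rho_i\rangle&=j_0-\frac{1+s_i(j_0-j_i)-\mu_ie_i}{N_i}-\frac1{N_0}+\frac{e_i+s_i}{N_0N_i}-\|\xi_i\|^2 .
\end{aligned}\tag{16}$$
For $i=1,2$, define
$$Q_i=s_i\|\tilde\rho_0\|^2-2\gamma_i\langle\tilde\rho_0,\tilde\rho_i\rangle+\gamma_i^2\|\tilde\rho_i\|^2 .$$
Clearly $Q_2=\|\tilde\rho_0-\gamma_2\tilde\rho_2\|^2\ge0$.

To treat $Q_1$, let $\hat\rho=\mathbb E[\tilde\rho_1|A_1,G]$. Given $A_1$, the vector $\tilde\rho_1$ is a mean-zero function of $G_1$, and $G_1$ has correlation $\sqrt s$ with $G$. Conditioning on $G$ multiplies its Hermite coefficients of degree $m$ by $s^{m/2}$. Hence $\|\hat\rho\|^2\le s\|\tilde\rho_1\|^2$. For $s<1$, equality requires $\tilde\rho_1$ to be linear in $G_1$ given $A_1$. Since $\tilde\rho_0$ is a function of $(A_1,A_2,G)$,
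$$Q_1=\frac1s\|s\tilde\rho_0-\gamma_1\hat\rho\|^2+\gamma_1^2\Big(\|\tilde\rho_1\|^2-\frac1s\|\hat\rho\|^2\Big)\ge0 .\tag{17}$$

By (16), each $Q_i$ is an affine function of the list
$$\big(j_0,\ j_1,\ j_2,\ e_1,\ e_2,\ \|\xi_1\|^2,\ \|\xi_2\|^2\big).$$
Both forms vanish at both reference pairs. For the first pair, all $\rho_i=0$. For the second, $\tilde\rho_0=\Delta_0G$ and $\tilde\rho_i=\Delta_iG_i$. So both forms vanish at the average of the two reference lists with weights $w$ and $1-w$.

By (11) and (15), the list of our maximizer differs from this average by
$$(\varepsilon,\ \eta,\ \varepsilon-s\eta,\ 0,\ 0,\ \alpha_1,\ \alpha_2)$$
for some real $\varepsilon,\alpha_1,\alpha_2$. Both reference pairs have $\xi_2=0$, so $\alpha_2=\|\xi_2\|^2\ge0$. If $p_0=0$, then likewise $\alpha_1=\|\xi_1\|^2\ge0$. Substitution in (16) gives
$$\begin{aligned}
Q_1&=(s-2\gamma_1d)\,\varepsilon+\gamma_1(\gamma_1-2+2d)\,\eta+(1-s-g_1)\,\alpha_1-s\alpha_2,\\
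Q_2&=g_2\,\varepsilon-\gamma_2(\gamma_2-2/N_2)\,s\eta-\alpha_1-g_2\alpha_2 .
\end{aligned}\tag{18}$$

***e) If $s<1$, then $A_1$ is Gaussian.*** Here $\eta=0$. We claim that $\varepsilon\ge0$ and $g_1\alpha_1\ge0$.

- If $p_0>0$, then $g_1=0$. Both reference pairs satisfy (13) with equality, so (13) gives $\varepsilon\ge0$.
- If $p_0=0$, then $\alpha_1\ge0$. Since $g_2>0$, the inequality $Q_2\ge0$ gives $\varepsilon\ge0$.

By (18) and (4),
$$Q_1+(1-s)Q_2=\big[s+(1-s)g_2-2\gamma_1d\big]\varepsilon-g_1\alpha_1-\big[s+(1-s)g_2\big]\alpha_2\le0 .$$
Hence $Q_1=0$. By (17) and the equality condition above, $\nabla\ln\pi_1$ is affine. So $U_1$ is Gaussian, and therefore so is $A_1$.

***f) If $s=1$, then $A_1$ is Gaussian.*** Here $p_0=0$, and
$$\gamma_1-1=\frac q{pN_0},\qquad\gamma_2-1=\frac p{qN_0},\qquad c:=2\Delta_0-1=\frac{(p+q)^2-1}{N_0^2}.$$
Lemma 2(a) gives $(p+q)^2\ge4pq>2$. Thus $c>N_0^{-2}=\sqrt{g_1g_2}$. Equations (18) become
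$$Q_1=-c\varepsilon+(g_1+c)\eta-g_1\alpha_1-\alpha_2,\qquad Q_2=g_2\varepsilon-(g_2+c)\eta-\alpha_1-g_2\alpha_2 .$$
Therefore
$$g_2Q_1+cQ_2=(g_1g_2-c^2)\eta-(g_1g_2+c)\alpha_1-g_2(1+c)\alpha_2\le0 .$$
It follows that $Q_1=Q_2=0$ and $\xi_1=\xi_2=0$. Viewing the $\rho_i$ as functions on $\mathbb R^n$, we obtain
$$\gamma_1\rho_1(A_1+G)=\gamma_2\rho_2(A_2+G)\quad\text{almost surely.}$$
By independence and continuity, every difference of two points in the support of $A_1$ is a period of $\rho_1$.

Let $z$ be any period of $\rho_1$. Then $\pi_1(u+z)$ is proportional to $e^{-z^{\mathsf T}u/N_1}\pi_1(u)$. So $U_1-z$ has the law of $\tilde A+G-z/N_1$, where $\tilde A$ is an exponential tilt of $A_1$ and has the same support. Cancelling $G$ shows that this support is invariant under translation by $(1-1/N_1)z=dz$. Hence $dz$ is also a period.

The periods thus form a closed subgroup that is stable under multiplication by $d\in(0,1)$. Such a subgroup is a linear subspace $\mathcal V$. The centered vector $A_1$ lies in $\mathcal V$, and $\ln\pi_1$ is quadratic on $\mathcal V$ because $\rho_1$ is constant there. So the projection of $U_1$ onto $\mathcal V$ is Gaussian, and therefore so is $A_1$.

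***g) Conclusion.*** Let $K_i$ be the covariance matrix of $A_i$. For a Gaussian input, Gaussian noise minimizes mutual information among independent additive noises with a given covariance [21]. Hence
$$nL\le\ln\det(I+K_1/s)+\ln\det(I+K_2)-\ln\det(I+K_1+K_2)-\mu_1\operatorname{tr}K_1-\mu_2\operatorname{tr}K_2 .$$
Choose an orthonormal basis that diagonalizes $K_1+K_2$, and apply Hadamard's inequality to the first two determinants. This gives
$$nL\le\sum_{k=1}^n\ell\big((K_1)_{kk},(K_2)_{kk}\big)\le nv,$$
which contradicts $L-v>0$. ∎

## Appendix C: Proof of Theorem 4

*Part 1.* For achievability, apply Proposition 1 with noncoherent SNRs $u_1,u_2$ that attain $\Sigma^*$, and with the two $T$-components adding in phase.

The converse combines (3) with the correlation bound of [22] and the EPI step of [4], [15]. Let
$$i_Y=\tfrac1nI(X_1^n,X_2^n;Y^n),\qquad i_Z=\tfrac1nI(X_1^n,X_2^n;Z^n),\qquad u_i=\frac{h_{id}^2}{\sigma_1^2}\big\|X_i^n-\mathbb E[X_i^n|M]\big\|^2,$$
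and put $x=R-\epsilon_n+i_Z$. Secrecy, Fano's inequality and degradedness give $x\le i_Y$.

The inputs are independent given $M$, so they are correlated only through their conditional means. The Cauchy–Schwarz inequality and maximum entropy give
$$i_Y\le\mathcal C(\Sigma(u)),\qquad i_Y\le C_{12}+\mathcal C(u_1+u_2).$$
In (3), use $H(M|Z^n)\le nC_{12}-I(M;Z^n)$ and $I(M,A_1;Z^n)=ni_Z-I(A_2;Z^n|A_1,M)$. This gives
$$x\le C_{12}+\mathcal C(u_1)+\mathcal C(su_2).$$
Thus $x\le\min\{\mathcal C(\Sigma(u)),B(u)\}$.

This minimum is at most $\mathcal C(\Sigma^*)$. That is clear if $u$ is feasible in the definition of $\Sigma^*$. Otherwise, move $u$ along the segment to $(S_1,S_2)$, which is feasible because $C_{12}\ge C_0$. Along the way $B$ increases, and at some point $u'$ we have $B(u')=\mathcal C(\Sigma(u'))\le\mathcal C(\Sigma^*)$.

Let $\kappa(x)=\frac12\log_2(1-s+s2^{2x})$. The EPI gives $i_Z\ge\kappa(i_Y)\ge\kappa(x)$. Since $x-\kappa(x)$ is increasing,
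$$R-\epsilon_n\le x-\kappa(x)\le\mathcal C(\Sigma^*)-\mathcal C(s\Sigma^*).$$

*Part 2.* The condition $C_0>0$ means that $s<1/(1+S_1)$. Since $S_1\ge1$, it follows that
$$s<\frac{S_1}{1+S_1}=\frac{E_1}{E_1+s}.$$
Lemma 1 gives $\tau=1$. Hence $C^\dagger=C_0$, and Theorem 3 applies. ∎
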